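# Calibrating Prediction Sets for Hidden Groups: Minimax Length under Group-Wise Coverage Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction sets must often cover the outcome with probability $1-\alpha$ in each of $k$ groups, although the group of a new individual cannot be observed. Given $n$ calibration points per group, the standard solution uses the largest of the $k$ group-wise conformal thresholds. Its expected length exceeds that of an oracle by $O(\sqrt{\log k/n})$, against $O(1/n)$ when the group is observed. We determine how much of this gap is unavoidable for regular score distributions, among procedures whose coverage holds for all distributions. For every fixed $k\ge2$, the minimax excess length is $\Theta(1/\sqrt{n\log n})$. The standard solution is therefore suboptimal, and the rate $1/n$ is out of reach. For general $k$, the rate is $n^{-1/2}\min\{k^{1/4}/\sqrt{\log n},\sqrt{\log k}\}$ up to a factor $\log^2k$. A transition occurs near $k=\log^2 n$, above which the standard solution is optimal up to a constant. Its location comes from the approximate degree of the Boolean OR function.

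## 1 INTRODUCTION

Learned predictors now inform decisions in medicine, lending and public administration, and their users need to know how far a prediction can be trusted. Conformal prediction (Vovk et al., 2005) turns any predictor into a set that contains the outcome with a prescribed probability, whatever the distribution and the sample size. Good coverage over a whole population can, however, conceal poor coverage in a minority. Romano et al. (2019) therefore require coverage within each group, and obtain it by calibrating one threshold per group.

This solution reads the group at prediction time. As the same authors discuss, the law may forbid doing so. The group may also simply be unknown. One set must then serve all the groups to which an individual might belong.

**Example 1 (Recovery-time forecasts).** A hospital reports intervals for the recovery time of its patients. It calibrates them on a study cohort in which ethnicity was recorded. In routine care this information is not collected. The hospital wants 90% coverage in every ethnic group (*validity*), with intervals that are short on average (*efficiency*).

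The usual answer is the *max rule*, which deploys the largest of the group-wise thresholds. It is valid and consistent. But the maximum of noisy thresholds is biased upwards, so the rule converges much more slowly in expected length than ordinary conformal prediction. To our knowledge, it has remained open whether this loss is forced by hiding the group or is a defect of the max rule.

**Contributions.** We show that the answer depends on the number of groups. For any fixed $\gamma>0$, our results are as follows.

| Number of groups | Minimax excess length | Max rule |
|---|---|---|
| fixed $k\ge2$ | $\Theta(1/\sqrt{n\log n})$ | suboptimal |
| $k\le(\log n)^{2-\gamma}$ | $k^{1/4}/\sqrt{n\log n}$, up to powers of $\log k$ | suboptimal |
| $(\log n)^{2+\gamma}\le k\le e^n$ | $\Theta(\sqrt{\log k/n})$ | optimal |

The first two upper bounds come from a new rule whose finite-sample coverage needs no assumption on the distributions. The lower bounds hold for arbitrary randomized prediction sets, whether or not they threshold a score. We also show that attaining the optimal length for fixed $k$ requires a more variable threshold. Finally, the same rates govern the smallest possible bias of a bounded estimator of the largest of $k$ means.

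**Outline.** Section 2 states the problem and reviews earlier work. Section 3 analyzes the max rule and constructs the new rule. Section 4 gives the upper and lower bounds, and Section 5 discusses their scope. All proofs are in the supplementary material.

## 2 BACKGROUND & RELATED WORK

We write $\mathbb I\{\cdot\}$ for an indicator and $F^{-1}(u)=\inf\{t:F(t)\ge u\}$. Logarithms are natural. Unless stated otherwise, the positive constants $c,C,n_0$ depend only on the parameters $\alpha$ and $B$ introduced below, and we assume $n\ge n_0$ and $2\le k\le e^n$.

### 2.1 Probabilistic Framework

An individual has features $X$, an outcome $Y$ and a group $Z\in\{1,\dots,k\}$. A score $s(x,y)\in[0,1]$ has been trained on separate data. Let $F_z$ be the c.d.f. of $s(X,Y)$ given $Z=z$. We observe $n$ scores from each $F_z$, all independent.

A *rule* is a possibly randomized function $T\in[0,1]$ of these scores. It yields the prediction set $\{y:s(x,y)\le T\}$, which does not use $Z$. Its coverage in group $z$ is $\mathbb E F_z(T)$. We fix $\alpha\in(0,1)$.

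**Definition 1 (Validity).** A rule is valid if $\mathbb EF_z(T)\ge1-\alpha$ for every $z$ and all c.d.f.'s $F_1,\dots,F_k$ on $[0,1]$.

Validity implies coverage under every mixture of the groups. An oracle that knows the distributions can use the threshold
$$t^*=\max_zF_z^{-1}(1-\alpha).$$
We measure efficiency on the following class.

**Assumption 1.** For a fixed $B\ge2$, each $F_z$ has a $B$-Lipschitz density on $[0,1]$ with values in $[1/B,B]$.

The *excess* of a rule and the minimax excess are
$$\mathcal E(T)=\sup\,(\mathbb ET-t^*),\qquad \mathcal E^*_{n,k}=\inf_{T\text{ valid}}\mathcal E(T),$$
where the supremum is over distributions satisfying Assumption 1. For the residual score $|y-\hat y(x)|$, the prediction interval has length $2T$, so $2\mathcal E(T)$ is its worst-case excess expected length.

### 2.2 Calibration with Observed Groups

Let $T_z$ be the $\lceil(n+1)(1-\alpha)\rceil$-th smallest score in group $z$, or $1$ if this index exceeds $n$. Then $\mathbb EF_z(T_z)\ge1-\alpha$. For continuous $F_z$, the coverage is also at most $1-\alpha+1/(n+1)$ (Romano et al., 2019, Theorem 1).

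Under Assumption 1, $F_z^{-1}$ has a Lipschitz derivative and $F_z(T_z)$ is a Beta variable with variance $O(1/n)$. A Taylor expansion gives $\mathbb ET_z-F_z^{-1}(1-\alpha)=O(1/n)$. Gibbs et al. (2023) extend group-wise coverage to overlapping groups, which must also be observed.

### 2.3 Calibration with Hidden Groups

Bairaktari et al. (2025) handle unobserved attributes through conditional probabilities of group membership, which must be known or estimated. Yang and Jin (2026) obtain distribution-free validity by taking the largest group-wise conformal $p$-value. With a common score, this is the max rule $T_{\max}=\max_zT_z$. They study its asymptotic optimality and the choice of the score. We fix the score and ask for the best rate of calibration. Hou and Zhang (2024) quantify the cost of hiding the group in a different problem, classification under approximate fairness constraints.

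### 2.4 Estimating a Maximum

The largest of several means generally has no unbiased estimator (Blumenthal and Cohen, 1968; Hirano and Porter, 2012). In such situations, driving the bias to zero inflates the variance (Doss and Sethuraman, 1989). The same bias motivates double Q-learning (van Hasselt, 2010).

Our proofs borrow two methods. The first comes from the estimation of non-smooth functionals: estimate an approximating polynomial without bias, and prove lower bounds by matching moments (Lepski et al., 1999; Cai and Low, 2011). Its combination with Poisson sampling appears in Jiao et al. (2015) and Wu and Yang (2016). The second is the argument of Nisan and Szegedy (1994) that OR on $k$ bits has approximate degree $\Theta(\sqrt k)$.

## 3 FROM THE MAX RULE TO DEBIASED THRESHOLDS

We first quantify the loss of the max rule. We then build an estimable substitute for the condition that all $k$ coverage constraints hold, and use it to define our rule.

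### 3.1 Limitations of the Max Rule

**Proposition 1.** The max rule is valid, and
$$c/\sqrt n\le\mathcal E(T_{\max})\le C\sqrt{\log k/n}.$$

The lower bound already holds when all groups have the same distribution. The extra length is then due entirely to sampling noise.

### 3.2 A Smooth Certificate for the Coverage Constraints

Consider a real trigonometric polynomial $\Psi(p)=\sum_{\omega}c_\omega e^{i\langle\omega,p\rangle}$, where $\omega$ ranges over a finite subset of $\mathbb Z^k$. Define its *bandwidth* $\Omega=\max\|\omega\|_2$ and its *weight* $A=\sum|c_\omega|$. For $m>0$ and $N\in\mathbb N^k$, set
$$\widehat\Psi(N)=\operatorname{Re}\sum_\omega c_\omega\prod_{z=1}^k(1+i\omega_z/m)^{N_z}.$$

**Lemma 1.** Let the $N_z$ be independent Poisson variables with means $mp_z$, where $p\in[0,1]^k$. Then $\mathbb E\widehat\Psi(N)=\Psi(p)$ and $(\mathbb E\widehat\Psi(N)^2)^{1/2}\le Ae^{\Omega^2/m}$. Moreover, $|\widehat\Psi(N)|\le Ae^{\Omega^2/m}$ whenever $\max_zN_z\le2m$.

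The next lemma approximates from below the indicator that all coordinates reach a level $\tau$.

**Lemma 2.** Let $\tau\in(0,1)$, let $L\ge1$ be an integer, and let $0<\varepsilon\le2^{-L}/8$. There is a real trigonometric polynomial $\Psi$ with
$$\Omega\le Ck^{1/4}(\log k)/\varepsilon,\qquad\log A\le CL\sqrt k\,\log\big(k\log(1/\varepsilon)\big),$$
for an absolute constant $C$, such that for all $p\in[0,1]^k$ and $x=\min_zp_z-\tau$,
$$0\le\mathbb I\{x\ge0\}-\Psi(p)\le\min\{2,\,256\varepsilon^2/x^2\}+4^{-L}.\tag{1}$$

These lemmas explain the rate. Detecting a violated constraint is an OR over $k$ groups, which can be approximated by terms involving about $\sqrt k$ groups each. Resolving each of those groups at scale $\varepsilon$ gives an estimator of size roughly $\exp(\sqrt k/(n\varepsilon^2))$. We can afford a small power of $n$, which leads to $\varepsilon\approx k^{1/4}/\sqrt{n\log n}$.

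### 3.3 The Debiased Rule

Suppose that $k\le k_n:=(\log n)^2/(\log\log n)^5$. Set
$$m=\lfloor n/4\rfloor,\qquad\tau=1-\alpha+n^{-3/5},\qquad e_n=(\log n)/\sqrt n,$$
$$L=\lceil2\log\log n\rceil,\qquad\varepsilon=C_0\,\frac{k^{1/4}\log k}{\sqrt{n\log n}}.$$
Take $\Psi$ from Lemma 2, with the absolute constant $C_0$ large enough that $\Omega^2/m\le(\log n)/50$. Since $k\le k_n$, we have $\log A=o(\log n)$. Hence, for large $n$,
$$Ae^{\Omega^2/m}\le n^{1/25}.\tag{2}$$

In each group, set aside $2m$ *pilot* scores, with empirical c.d.f. $\widehat F_z$, and $2m$ *fresh* scores.

1. **Bracket.** Compute $t_\pm=\max_z\widehat F_z^{-1}(\tau\pm e_n)$ and $I=[t_+-n^{-2/5},\,t_++n^{-2/5}]$.

2. **Check.** Verify that $I\subset[0,1]$, that $t_+-t_-\le e_n\log n$, and that for each $z$ some $a_z\in[0,\log n]$ satisfies
$$\sup_{t\in I}\big|\widehat F_z(t)-\widehat F_z(t_+)-a_z(t-t_+)\big|\le n^{-2/3}.$$
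If the check fails, return the max rule at coverage level $\tau$, computed on the fresh scores.

3. **Debias.** Draw independent Poisson variables $N_1,\dots,N_k$ of mean $m$. If one exceeds $2m$, return $1$. Otherwise, let $N_z(t)$ count the scores at most $t$ among the first $N_z$ fresh scores of group $z$, and return
$$\widetilde T=t_+-\int_{t_-}^{t_+}\widehat\Psi\big(N_1(t),\dots,N_k(t)\big)\,dt.$$

We call the output $T_{\rm deb}$. Step 3 subtracts from $t_+$ an estimate of the amount by which it is too large. Step 2 certifies that the c.d.f.'s are nearly affine on the range of $\widetilde T$, so that a correct mean threshold gives correct mean coverage.

The rule does not use $B$. For fixed $k$ it takes polynomial time, since $\Psi$ has at most $(2\Omega+1)^k$ terms and the integrand is a step function.

## 4 CALIBRATION UNDER GROUP-WISE COVERAGE CONSTRAINTS

We now state the guarantees of the debiased rule and compare them with what any valid procedure can achieve.

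### 4.1 Guarantees for the Debiased Rule

**Theorem 1.** Let $k\le k_n$. The rule $T_{\rm deb}$ is valid as soon as $n$ exceeds a constant depending only on $\alpha$. It satisfies
$$\mathcal E(T_{\rm deb})\le C\,\frac{k^{1/4}\log k}{\sqrt{n\log n}}.$$
Under Assumption 1, we also have $|T_{\rm deb}-t^*|\le2n^{-2/5}$ with probability at least $1-2/n$.

Using the max rule for smaller $n$ or larger $k$ gives a procedure that is valid in all cases. The last statement of the theorem extends the length bound to other measures of size. If the expected size $\Lambda(t)$ of the set at threshold $t$ has a Lipschitz derivative, then
$$\mathbb E\Lambda(T_{\rm deb})-\Lambda(t^*)=\Lambda'(t^*)(\mathbb ET_{\rm deb}-t^*)+O(n^{-4/5}).$$

### 4.2 Limits of All Valid Procedures

**Theorem 2.** For every valid rule $T$ and every $u\in[1,1+\log k]$,
$$\mathcal E(T)\ge\frac{c\,u^2}{\log k\,\sqrt{n\big(\log k+e^{u/2}k^{-1/2}\log n\big)}}.$$
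The bound extends to arbitrary sets. For $Y\in[-1,1]$, no features and $s(y)=|y|$, it holds for every randomized prediction set with distribution-free group-wise coverage, with $T$ replaced by half its Lebesgue measure.

The proof shows that the length of a valid set is a bounded estimator of a maximum, with nonnegative bias. Too small a bias would yield a polynomial approximation of OR of impossibly low degree.

**Corollary 1.** Let $\rho_{n,k}=n^{-1/2}\min\{k^{1/4}/\sqrt{\log n},\sqrt{\log k}\}$. Then
$$c\,\rho_{n,k}/\log^2k\le\mathcal E^*_{n,k}\le C\rho_{n,k}\log^2k.$$
In particular, $\mathcal E^*_{n,k}=\Theta(1/\sqrt{n\log n})$ for each fixed $k\ge2$. If $k\ge(\log n)^{2+\gamma}$ with $\gamma>0$, then $\mathcal E^*_{n,k}=\Theta(\sqrt{\log k/n})$, with constants that also depend on $\gamma$.

For $k\le(\log n)^{2-\gamma}$, the minimax excess is $o(n^{-1/2})$. By Proposition 1, the max rule is suboptimal throughout this range.

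### 4.3 Two Further Consequences

Theorem 1 allows the threshold to fluctuate by a power of $n$ more than the usual $n^{-1/2}$. For fixed $k$, some such power is necessary to attain the optimal rate.

**Proposition 2.** Fix $k$ and let $3\le V\le\sqrt n$. Suppose that a valid rule satisfies $\mathbb P\{|T-t^*|>V/\sqrt n\}\le1/n$ for all distributions obeying Assumption 1. Then $\mathcal E(T)\ge c/\sqrt{n\log V}$ for $n\ge n_0$, where $c$ and $n_0$ may also depend on $k$.

Our bounds also quantify the bias discussed in Section 2.4.

**Corollary 2.** Consider estimating the largest of the means of $k$ distributions on $[0,1]$, from $n$ observations of each. The smallest worst-case absolute bias of an estimator with values in $[-1,2]$ obeys all the bounds stated for $\mathcal E^*_{n,k}$ in Corollary 1.

## 5 DISCUSSION

We determined the cost of hiding the group in conformal calibration. With a fixed number of groups, the excess length rises from $O(1/n)$ to $\Theta(1/\sqrt{n\log n})$. Once there are somewhat more than $\log^2n$ groups, the max rule cannot be improved beyond a constant.

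The gain of the debiased rule is asymptotic. Its constants are large, and we make no claim at practical sample sizes. Its coverage is the usual conformal guarantee, averaged over the calibration sample.

When $k$ grows but stays below $(\log n)^{2+\gamma}$, our bounds differ by a power of $\log k$, hence by at most a power of $\log\log n$. Closing this gap remains open, as does the extension to unequal group sizes.

## References

Bairaktari, K., Wu, J., and Wu, Z. S. (2025). Kandinsky conformal prediction: Beyond class- and covariate-conditional coverage. arXiv:2502.17264.

Blumenthal, S. and Cohen, A. (1968). Estimation of the larger of two normal means. *JASA*, 63.

Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39.

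Doss, H. and Sethuraman, J. (1989). The price of bias reduction when there is no unbiased estimate. *Annals of Statistics*, 17.

Gibbs, I., Cherian, J. J., and Candès, E. J. (2023). Conformal prediction with conditional guarantees. arXiv:2305.12616.

Hirano, K. and Porter, J. R. (2012). Impossibility results for nondifferentiable functionals. *Econometrica*, 80.

Hou, X. and Zhang, L. (2024). Finite-sample and distribution-free fair classification: Optimal trade-off between excess risk and fairness, and the cost of group-blindness. arXiv:2410.16477.

Jiao, J., Venkat, K., Han, Y., and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory*, 61.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113.

Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4.

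Romano, Y., Barber, R. F., Sabatti, C., and Candès, E. J. (2019). With malice towards none: Assessing uncertainty via equalized coverage. arXiv:1908.05428.

van Hasselt, H. (2010). Double Q-learning. *NeurIPS*.

Vovk, V., Gammerman, A., and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62.

Yang, Y. and Jin, Y. (2026). Multi-distribution robust conformal prediction. arXiv preprint.

# SUPPLEMENTARY MATERIAL

We write $\mathcal T_r$ for the Chebyshev polynomial of degree $r$, and $\varphi,\Phi$ for the standard normal density and c.d.f.

## A Proofs for Section 3

### A.1 Proof of Proposition 1

Validity follows from $T_{\max}\ge T_z$.

Let $j=\lceil(n+1)(1-\alpha)\rceil\le n(1-\alpha)+2$. Under Assumption 1, if $y>0$ and $t=t^*+B(y+2/n)\le1$, then $F_z(t)\ge j/n+y$. Hoeffding's inequality and a union bound give $\mathbb P\{T_{\max}>t\}\le\min\{1,ke^{-2ny^2}\}$. Integrating over $y$ proves the upper bound.

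For the lower bound, take all $F_z$ uniform. Then $\mathbb ET_z=j/(n+1)\ge t^*$, so
$$\mathbb ET_{\max}-t^*\ge\tfrac12\mathbb E|T_1-T_2|.$$
By asymptotic normality of sample quantiles, $\sqrt n(T_1-T_2)$ has a nondegenerate Gaussian limit. Thus $\mathbb E|T_1-T_2|\ge c/\sqrt n$ for large $n$. ∎

### A.2 Proof of Lemma 1

The Poisson generating function gives
$$\mathbb E(1+i\omega_z/m)^{N_z}=e^{i\omega_zp_z},\qquad\mathbb E|1+i\omega_z/m|^{2N_z}=e^{p_z\omega_z^2/m}.$$
Independence and Minkowski's inequality prove the first two claims. For the last, note that $(1+\omega_z^2/m^2)^{N_z/2}\le e^{\omega_z^2/m}$ when $N_z\le2m$. ∎

### A.3 Proof of Lemma 2

*A smooth step.* Let $0<h\le1$ and let $r\ge1$ be an integer. Put $D=\lceil16/h\rceil$. Let $\xi$ have the Jackson density on $[-\pi,\pi]$, proportional to $(\sin(Dy/2)/\sin(y/2))^{2r}$.

In absolute value, the ratio of sines is at most $\pi/|y|$, and at least $2D/\pi$ when $|y|\le\pi/D$. Integration gives $\mathbb P\{|\xi|\ge y\}\le(8/(Dy))^{2r-1}$.

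Let $G_{h,r}$ be the convolution of this density with the $2\pi$-periodic indicator of $(-\pi,0)$. It takes values in $[0,1]$. A point $x\in[-2,2]$ lies at distance at least $|x|/2$ from the jumps of the indicator. Therefore
$$|G_{h,r}(x)-\mathbb I\{x<0\}|\le(h/|x|)^r\qquad\text{for }h\le|x|\le2.\tag{3}$$
The function $G_{h,r}$ is a trigonometric polynomial of degree at most $16r/h$. Its $j$-th coefficient has modulus at most $1/(\pi|j|)$ for $j\ne0$, so its weight is at most $2+\log(16r/h)$.

*A polynomial for NOR.* Let $\nu=\lceil\sqrt{2k}\rceil$. Let $Q$ be the multilinear polynomial that agrees on $\{0,1\}^k$ with
$$b\mapsto\mathcal T_\nu\Big(\frac{k-\sum_zb_z}{k-1}\Big)^2\Big/\,\mathcal T_\nu\Big(\frac k{k-1}\Big)^2.$$
Its degree is $d\le2\nu\le5\sqrt k$, and $Q(0)=1$. Since $\mathcal T_\nu(1+y)\ge1+\nu^2y$ for $y\ge0$, we have $0\le Q\le1/9$ at all other Boolean points.

For $g\in[0,1]^k$, $Q(g)$ is the mean of $Q$ at independent Bernoulli variables with parameters $g_z$. Consequently,
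$$0\le Q(g)\le1,\qquad 1-Q(g)\le\sum_zg_z,\qquad Q(g)\le\tfrac14\ \text{ if }\max_zg_z\ge\tfrac78.\tag{4}$$
The polynomial $Q$ has at most $(k+1)^d$ monomials. By Möbius inversion, their coefficients have modulus at most $2^d$.

*Combining scales.* For $l=0,\dots,L$, define
$$h_l=2^l\varepsilon,\qquad r_l=2+2l+\lceil\log k\rceil,\qquad g_l(y)=G_{h_l,r_l}(y-8\varepsilon+4h_l).$$
For $|y|\le1$, the argument of $G_{h_l,r_l}$ lies in $[-2,2]$. If $y\ge8\varepsilon$, it is at least $\max\{4h_l,y/2\}$. If $y\le8\varepsilon-8h_l$, it is at most $-4h_l$. Hence (3) yields
$$g_l(y)\le4^{2-r_l}\Big(\frac{2h_l}y\Big)^2\le\frac{4^{1-l}\varepsilon^2}{ky^2}\quad\text{if }y\ge8\varepsilon,\qquad g_l(y)\ge\tfrac78\quad\text{if }y\le8\varepsilon-8h_l.\tag{5}$$
Set $Q_l(p)=Q(g_l(p_1-\tau),\dots,g_l(p_k-\tau))$ and
$$\Psi=(2Q_0-1)\prod_{l=1}^LQ_l\in[-1,1].$$
We verify (1) in three cases.

*Case of $x\ge8\varepsilon$.* By (4) and (5), $1-Q_l\le4^{1-l}\varepsilon^2/x^2$. All factors of $\Psi$ then lie in $[0,1]$, and
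$$0\le1-\Psi\le2(1-Q_0)+\sum_{l\ge1}(1-Q_l)\le10\varepsilon^2/x^2.$$

*Case of $0\le x<8\varepsilon$.* Here $0\le1-\Psi\le2\le256\varepsilon^2/x^2$.

*Case of $x<0$.* We have $Q_0\le1/4$, so $-1\le\Psi\le0$. This proves (1) if $|x|<16\varepsilon$. Otherwise, put $j=\lfloor\log_2(|x|/(8\varepsilon))\rfloor$. Then $Q_l\le1/4$ for $1\le l\le\min\{j,L\}$, so
$$|\Psi|\le4^{-j}+4^{-L}\le256\varepsilon^2/x^2+4^{-L}.$$

*Conclusion.* Under multiplication, bandwidth is subadditive and weight is submultiplicative. Every frequency of $Q_l$ has at most $d$ nonzero coordinates, each of modulus at most $16r_l/h_l$. Thus
$$\Omega\le16\sqrt d\sum_lr_l/h_l\le Ck^{1/4}(\log k)/\varepsilon.$$
Each $g_l$ has weight at most $C\log(k/\varepsilon)$. Each $Q_l$ therefore has weight at most $(Ck\log(k/\varepsilon))^d$. Multiplying the $L+1$ factors gives the bound on $A$. ∎

## B Proof of Theorem 1

Write $F(t)=(F_1(t),\dots,F_k(t))$, and set
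$$t^\circ=\max_zF_z^{-1}(\tau),\qquad x(t)=\min_zF_z(t)-\tau.$$
Then $x(t)\ge0$ exactly when $t\ge t^\circ$. We use Assumption 1 only in the last step.

*The pilot event.* Let $P_z$ and $\widehat P_z$ be the true and pilot empirical measures. We apply the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1) to intervals, with a union bound over the groups. With probability at least $1-1/n$, every group $z$ and interval $J$ satisfy
$$|\widehat P_z(J)-P_z(J)|\le C\sqrt{\max\{\widehat P_z(J),P_z(J)\}\,(\log n)/n},$$
where $C$ is absolute. Call this event $\mathcal G$. For large $n$, it has two consequences:

- (a) $\sup_t|\widehat F_z(t)-F_z(t)|\le e_n$ for all $z$. In particular, $t_-\le t^\circ\le t_+$.
- (b) If either mass of $J$ is at most $2n^{-2/5}\log n$, then both are at most twice this bound, and they differ by at most $n^{-2/3}/2$.

*Dealing with the mean of $\widetilde T$.* Condition on a pilot sample in $\mathcal G$ that passes the check. Then $t^\circ\in I$. Extend the fresh samples to infinite i.i.d. sequences, so that $\widetilde T$ is defined for all values of the $N_z$.

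For each $t$, the counts $N_z(t)$ are independent Poisson variables with means $mF_z(t)$. Lemma 1, Fubini's theorem and (1) give
$$\mathbb E\widetilde T-t^\circ=\int_{t_-}^{t_+}\big(\mathbb I\{x(t)\ge0\}-\Psi(F(t))\big)\,dt\ \ge0.\tag{6}$$

Let $\mathcal N=\{\max_zN_z\le2m\}$. A Chernoff bound gives $\mathbb P(\mathcal N^c)\le ke^{-m/3}$. By Lemma 1 and (2), on $\mathcal N$,
$$|\widetilde T-t_+|\le n^{1/25}e_n\log n\le n^{-2/5},$$
so $\widetilde T\in I$. The same bound holds for the $L^2$ norm of $\widetilde T-t_+$, without restriction to $\mathcal N$. By Cauchy–Schwarz, $\bar t=\mathbb E[\widetilde T\mid\mathcal N]$ therefore satisfies
$$|\bar t-\mathbb E\widetilde T|\le\mathbb P(\mathcal N^c)+\mathbb P(\mathcal N^c)^{1/2}\le1/n.\tag{7}$$

*Dealing with coverage.* Keep the same conditioning, and let $\ell_z(t)=F_z(t_+)+a_z(t-t_+)$. For $t\in I$, the check gives $|\widehat F_z(t)-\widehat F_z(t_+)|\le2n^{-2/5}\log n$. By (b) and the check, $|F_z-\ell_z|\le2n^{-2/3}$ on $I$.

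By (6) and (7), $\bar t\ge t^\circ-1/n$. Since $0\le a_z\le\log n$,
$$\mathbb E[F_z(\widetilde T)\mid\mathcal N]\ge\ell_z(\bar t)-2n^{-2/3}\ge F_z(t^\circ)-4n^{-2/3}-\frac{\log n}n\ge\tau-5n^{-2/3}.$$
On $\mathcal N^c$, the coverage is $1$.

For a pilot sample that fails the check, the conditional coverage is at least $\tau$, because the max rule uses fresh scores. Averaging over the pilot gives
$$\mathbb EF_z(T_{\rm deb})\ge\tau-5n^{-2/3}-1/n\ge1-\alpha.$$
Every requirement on $n$ so far depends only on $\alpha$.

*Conclusion.* Now impose Assumption 1. We first show that the check passes on $\mathcal G$.

By (a), $|t_\pm-t^\circ|\le2Be_n$. The point $t^\circ$ is bounded away from $0$ and $1$, so the first two conditions hold for large $n$. For the third, take $a_z=F_z'(t_+)$. The Taylor remainder on $I$ is at most $Bn^{-4/5}/2$, and (b) bounds the sampling error by $n^{-2/3}/2$. Their sum is at most $n^{-2/3}$.

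Next, $x(t^\circ)=0$ and $|x(t)|\ge|t-t^\circ|/B$ on $[0,1]$. From (1) and (6),
$$\mathbb E\widetilde T-t^\circ\le\int_{\mathbb R}\min\{2,256B^2\varepsilon^2/y^2\}\,dy+4^{-L}e_n\log n\le C\varepsilon,$$
where we used $4^L\ge(\log n)^{5/2}$. Also, $0\le t^\circ-t^*\le Bn^{-3/5}$.

The event $\mathcal G\cap\mathcal N$ has probability at least $1-2/n$, and $T_{\rm deb}\in[0,1]$ always. Together with (7), this gives
$$\mathbb ET_{\rm deb}-t^*\le C\varepsilon+Bn^{-3/5}+3/n\le C'\varepsilon.$$
On $\mathcal G\cap\mathcal N$, we also have $|T_{\rm deb}-t^*|\le n^{-2/5}+2Be_n+Bn^{-3/5}\le2n^{-2/5}$. ∎

## C Proofs of the Lower Bounds and Their Consequences

### C.1 A Gaussian Lemma

For $\theta\in\mathbb R^{k-1}$, write $\theta_+=\max\{0,\theta_1,\dots,\theta_{k-1}\}$.

**Lemma 3.** For every $K\ge1$ there is $c_K>0$ with the following property. Let $k\ge2$, $M\ge3$ and $1\le u\le1+\log k$, and put
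$$h_0=\frac{u^2}{\log k\,\sqrt{\log k+e^{u/2}k^{-1/2}\log M}}.$$
There is $h\in[c_Kh_0,h_0]$ such that no randomized statistic $U\in[-M,M]$ of an observation from $N(\theta,I_{k-1})$ has a mean $f(\theta)=\mathbb E_\theta U$ satisfying both conditions below, where $\eta=h/(72K)$:

- (i) $|f(\theta)|\le K(h+\theta_+)$ for all $\theta$.
- (ii) For some $v\ge h/K$, we have $|f(\theta)|\le\eta$ when $\theta_+=0$, and $|f(\theta)-v|\le\eta$ when $\theta_+=h$.

*Proof.* In this proof, $C$ is absolute. We choose $C_1$ large in terms of $K$, then $C_2$ large in terms of $K$ and $C_1$. Set
$$r=\lceil C_1\log k\rceil,\qquad d=\big\lfloor\sqrt{ke^{-u}}/10\big\rfloor,\qquad W^2=C_2\Big(\log k+\frac{\log M}{d+1}\Big),$$
$$R=\frac r{100W},\qquad h=\frac{Ru^2}{4r^2}=\frac{u^2}{400rW}.$$
Since $\sqrt{ke^{-u}}/10\le d+1\le3\sqrt{ke^{-u}}$, we have $c_Kh_0\le h\le h_0$. Also $h\le R$.

Suppose that $U$ satisfies (i) and (ii). By averaging over its internal randomness, we may assume it is deterministic.

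*Two priors.* Let $x_0,\dots,x_r$ be the points of $[-R,0]$ at which $\mathcal T_r(1+2x/R)=\pm1$. Let $\ell_0,\dots,\ell_r$ be their Lagrange basis. The signed measure
$$\sigma=\delta_h-\sum_j\ell_j(h)\delta_{x_j}$$
annihilates all polynomials of degree at most $r$. The signs of the $\ell_j(h)$ alternate and agree with those of $\mathcal T_r(1+2x_j/R)$. Hence
$$\sum_j|\ell_j(h)|=\mathcal T_r(1+2h/R)=\cosh\big(2r\operatorname{arsinh}\sqrt{h/R}\big)\le e^u.$$
Normalizing the positive and negative parts of $\sigma$ gives probability measures $\pi_1,\pi_0$ with $\pi_1-\pi_0=\mu\sigma$, where $e^{-u}\le\mu\le1$. Both are supported on $[-R,0]$, except that $\pi_1$ has an atom of mass $\mu$ at $h$.

For $p\in[0,1]$, put $\pi_p=(1-p)\pi_0+p\pi_1$. Under $\pi_p^{\otimes(k-1)}$, $\theta_+$ is either $0$ or $h$. By (ii),
$$\Big|\int f\,d\pi_p^{\otimes(k-1)}-v\big(1-(1-p\mu)^{k-1}\big)\Big|\le\eta.\tag{8}$$

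*Removing low frequencies.* Fix a smooth even function $\chi$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Let $\kappa$ have Fourier transform $\chi(\cdot/W)$. For a Schwartz function $g$, Cauchy–Schwarz and Plancherel give
$$\int(1+|x|)|g(x)|\,dx\le C(\|\hat g\|_2+\|\hat g''\|_2).$$
Apply this first to $\hat g(\omega)=(i\omega)^j\chi(\omega)$ and rescale. Then apply it to $\hat g(\omega)=e^{-\omega^2/2}(1-\chi(\omega/W))$. Since $W\ge1$, we obtain
$$\int(1+W|x|)|\kappa^{(j)}(x)|\,dx\le C(4W)^j,\qquad\|\varphi-\varphi*\kappa\|_1\le Ce^{-W^2/4}.\tag{9}$$

Let $\zeta=(\pi_1-\pi_0)*\kappa$, identified with the signed measure having this density. Expand $\kappa(x-y)$ in $y$ to order $r$. The polynomial part integrates to zero against $\pi_1-\pi_0$. The integral remainder and (9) give
$$\int(1+W|x|)|\zeta(x)|\,dx\le C(1+WR)\frac{(4WR)^{r+1}}{(r+1)!}\le C(1+r)\Big(\frac{4e}{100}\Big)^{r+1}\le Ce^{-r}.$$

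Put $w(x)=1+\max\{x-h,0\}/h$. It equals $1$ on the support of $\pi_p$. Since $1/(Wh)\le400r$, we have $\int w\,d|\zeta|\le Cre^{-r}$. Moreover, (i) implies $|f(\theta)|\le2Kh\prod_zw(\theta_z)$.

Define $\nu_p=\pi_p-p\zeta$. Expanding the product measure gives
$$\Big|\int f\,d\nu_p^{\otimes(k-1)}-\int f\,d\pi_p^{\otimes(k-1)}\Big|\le2Kh\big((1+Cre^{-r})^{k-1}-1\big)\le\eta\tag{10}$$
when $C_1$ is large enough.

*Truncating the degree.* Write $\nu_p=\pi_0+p\sigma'$, where $\sigma'=\pi_1-\pi_0-\zeta$. By (9), $\|\sigma'*\varphi\|_1\le Ce^{-W^2/4}$. The function
$$p\mapsto\int f\,d\nu_p^{\otimes(k-1)}=\int U\,d(\pi_0*\varphi+p\,\sigma'*\varphi)^{\otimes(k-1)}$$
is a polynomial. For large $C_2$, its coefficient of $p^j$ has modulus at most
$$M\big(Cke^{-W^2/4}\big)^j\le Me^{-jW^2/8}.$$
Let $P$ be its truncation to degree $d$. Since $(d+1)W^2\ge16\log M$, the truncation error on $[0,1]$ is at most
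$$2Me^{-(d+1)W^2/8}\le2e^{-W^2/16}.$$
For $C_2\ge C_1+2$, we have $r\le W^2$, so $h\ge1/(400W^3)$. Since $W^2\ge C_2\log2$, the error is at most $\eta$ when $C_2$ is large enough.

*Conclusion.* Combining this with (8) and (10),
$$\sup_{p\in[0,1]}\big|P(p)-v\big(1-(1-p\mu)^{k-1}\big)\big|\le3\eta\le v/24.$$
In particular, $|P|\le2v$ on $[0,1]$.

Take $p_1=\min\{1,1/((k-1)\mu)\}$. Then $p_1\le2e^u/k$. Since $\mu\ge1/(ek)$, we also have $(k-1)p_1\mu\ge1/(2e)$. Hence $1-(1-p_1\mu)^{k-1}\ge1/6$, and
$$P(p_1)-P(0)\ge v/12.$$
Markov's inequality for polynomials states that $\sup|P'|\le2d^2\sup|P|$ on $[0,1]$. It gives
$$P(p_1)-P(0)\le4d^2v\cdot2e^u/k\le0.08\,v<v/12,$$
a contradiction. ∎

### C.2 Proof of Theorem 2

*The hard family.* For $a\in[0,1/2]$, let $F^{a}(t)=t+at(1-t)$. Its density is nonincreasing, $1$-Lipschitz and valued in $[1/2,3/2]$. Thus $F^a$ is concave and satisfies Assumption 1.

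Its $(1-\alpha)$-quantile $q(a)$ lies in $[2(1-\alpha)/3,\,1-2\alpha/3]$ and satisfies
$$q'(a)=-\frac{q(a)(1-q(a))}{1+a(1-2q(a))}.$$
Give group $z$ the c.d.f. $F^{a(\theta_z)}$, where $a(x)=\Phi(-x/\sqrt n)/2$, $\theta\in\mathbb R^{k-1}$ and $\theta_k=0$. Define
$$q_0=q(a(0)),\qquad H(x)=\sqrt n\,\big(q(a(x))-q_0\big).$$
For some $K=K(\alpha)\ge1$, we have $0<H'\le K$ everywhere and $H'\ge1/K$ on $[0,6\sqrt n]$. In particular, $t^*=q_0+H(\theta_+)/\sqrt n$.

*Reduction to Gaussian observations.* A score of law $F^{a(x)}$ can be generated from $\xi\sim N(x/\sqrt n,1)$: draw from $F^{1/2}$ if $\xi\le0$, and from $F^0$ otherwise. By sufficiency, $n$ independent copies of $\xi$ can be generated from one $N(x,1)$ observation without knowing $x$.

Therefore $U=\sqrt n(T-q_0)$ is a randomized statistic of an $N(\theta,I_{k-1})$ observation, bounded by $M=\sqrt n$.

*Validity forces a nonnegative bias.* By concavity, $F_z(\mathbb ET)\ge\mathbb EF_z(T)\ge1-\alpha$ for every $z$. Thus $\mathbb ET\ge t^*$, and
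$$|\mathbb E_\theta U-H(\theta_+)|\le\sqrt n\,\mathcal E(T)\qquad\text{for all }\theta.\tag{11}$$

*Conclusion.* Take $h$ from Lemma 3. We have $h\le h_0\le6\sqrt{\log k}\le6\sqrt n$, so $v=H(h)\ge h/K$. If $\sqrt n\,\mathcal E(T)\le h/(72K)$, then (11) implies (i) and (ii), which is impossible. Hence $\mathcal E(T)\ge c\,h_0/\sqrt n$, as claimed.

For arbitrary sets, let $Y$ be the score multiplied by an independent uniform sign. Given a random set $\mathcal C$, put $T=\operatorname{Leb}(\mathcal C\cap[-1,1])/2$. The density of $Y$ is symmetric and nonincreasing in $|y|$, so the mass of $\mathcal C$ in group $z$ is at most $F_z(T)$. Coverage implies $\mathbb EF_z(T)\ge1-\alpha$ on the hard family. This is the only use of validity above, and the signs count as internal randomness. ∎

### C.3 Proof of Corollary 1

*Upper bounds.* If $k\le k_n$, the first term attains the minimum in $\rho_{n,k}$, and Theorem 1 applies. If $k>k_n$, then $k\ge\log n$ and
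$$\sqrt n\,\rho_{n,k}\ge(\log\log n)^{-5/4}\ge(\log k)^{-5/4}.$$
Proposition 1 then gives $\mathcal E^*_{n,k}\le C\sqrt{\log k/n}\le C\rho_{n,k}\log^2k$.

*Lower bounds.* Theorem 2 with $u=1$ gives
$$\mathcal E^*_{n,k}\ge\frac{c\,\min\{1,k^{1/4}/\sqrt{\log n}\}}{\sqrt n\,(\log k)^{3/2}}\ge\frac{c'\rho_{n,k}}{\log^2k}.$$
If $k\ge(\log n)^{2+\gamma}$, take $u=\max\{1,\frac\gamma{2+\gamma}\log k\}$. Then $e^{u/2}k^{-1/2}\log n\le\sqrt e$, and Theorem 2 gives $\mathcal E^*_{n,k}\ge c_\gamma\sqrt{\log k/n}$. ∎

### C.4 Proof of Proposition 2

Use the notation of Section C.2. Replacing $V$ by $\max\{V,2K\}$ changes only the constant. Let $U'$ be $U$ clipped to $[-2V,2V]$.

If $H(\theta_+)\le V$, clipping occurs with probability at most $1/n$, so $|\mathbb E_\theta U'-\mathbb E_\theta U|\le n^{-1/2}$. Otherwise, $|\mathbb E_\theta U'|\le2V\le2K\theta_+$.

Apply Lemma 3 with constant $2K$, $M=2V$ and $u=1$. Here $h\le2$, so $H(h)\le V$. By (11), $U'$ would satisfy (i) and (ii) if
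$$\sqrt n\,\mathcal E(T)+n^{-1/2}\le h/(144K).$$
This inequality must therefore fail. For fixed $k$, we have $h\ge c/\sqrt{\log V}$, which dominates $n^{-1/2}$. The claim follows. ∎

### C.5 Proof of Corollary 2

*Lower bounds.* Take Bernoulli distributions with means $\Phi(\theta_z/\sqrt n)$, where $\theta_k=0$. For an estimator $\hat p$, set
$$U=\sqrt n(\hat p-1/2),\qquad H(x)=\sqrt n\,\big(\Phi(x/\sqrt n)-1/2\big),\qquad M=2\sqrt n.$$
Then (11) holds with the worst-case absolute bias in place of $\mathcal E(T)$. The remaining lower-bound arguments of Sections C.2 and C.3 apply unchanged.

*Upper bounds.* The largest empirical mean has bias at most $\sqrt{\log k/(2n)}$, by Hoeffding's lemma. This replaces Proposition 1.

For $k\le k_n$, turn each observation $y\in[0,1]$ into a score drawn from $F^{(1-y)/2}$. If group $z$ has mean $p_z$, its scores have c.d.f. $F^{(1-p_z)/2}$. With $\alpha=1/2$, we have $t^*\in[1/3,1/2]$ and
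$$\max_zp_z=\psi(t^*),\qquad\psi(t)=1-\frac{1-2t}{t(1-t)}.$$
Estimate this maximum by $\psi(T_{\rm deb})$, clipped to $[-1,2]$. By the concentration bound in Theorem 1 and a Taylor expansion, the bias is
$$\psi'(t^*)(\mathbb ET_{\rm deb}-t^*)+O(n^{-4/5}).$$
Concavity and validity give $0\le\mathbb ET_{\rm deb}-t^*\le\mathcal E(T_{\rm deb})$. The absolute bias thus obeys the bound of Theorem 1, and Section C.3 completes the proof. ∎
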